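# Learning Eigenvectors for Free in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of density matrices under the matrix entropic loss when the dimension is large or infinite. Koolen, Kotłowski and Warmuth proved that the matrix Laplace and Krichevsky-Trofimov estimators have the same worst-case regret as their classical versions. That regret is proportional to the dimension. We extend their theorem to estimators with an arbitrary trace-class prior matrix, which need not commute with the data. For penalized regret, the equality persists in infinite dimension. Against all density matrices below an envelope $K$, our estimator has regret at most $\frac12\log\det(I+8TK)$. For every envelope $K\preceq I$ of finite trace at least 2 and every horizon, the matrix and classical minimax regrets are within a universal constant factor. Finally, we determine exactly for which of these infinite-dimensional envelopes the ratio tends to one. It does for exponentially decaying spectra, and it does not for power laws.

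## 1 Introduction

We consider sequential prediction of dyads $xx^\top$, where $x$ is a unit vector in a Hilbert space. The algorithm announces a density matrix $W$ and pays $-x^\top\log(W)\,x$. When all outcomes are coordinate vectors and $W$ is diagonal, this is classical log-loss prediction. In general the algorithm has to learn eigenvectors too.

Warmuth [15] asked when such a matrix problem is no harder than its classical special case, and called this a *free matrix lunch* (FML). Koolen, Kotłowski and Warmuth [9] established it for the Laplace and Krichevsky-Trofimov (KT) [10] estimators. In dimension $n$, classical and matrix KT have identical worst-case regret, about $\frac{n-1}2\log T$. These estimators treat all directions alike. Their guarantee is weak when $n$ exceeds $T$, and for $n=\infty$ they are undefined. Yet infinite-dimensional density matrices arise as kernel covariance operators [3], and this loss has been studied for Hilbert space embeddings in a statistical setting [14]. (Work on online learning of quantum states, such as [11], concerns the different loss $-\log\operatorname{tr}(XW)$.)

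In the classical case, infinite alphabets are handled by an *envelope*: one competes with the distributions satisfying $\omega_i\le\kappa_i$ for a summable sequence $\kappa$. These classes were introduced by Boucheron, Garivier and Gassiat [5]. Bontemps [4] treated exponential envelopes, and Acharya, Jafarpour, Orlitsky and Suresh [1] characterized the regret in general by Poisson sampling. The matrix version of the constraint is $W\preceq K$. Two eigensystems are now involved, that of the data and that of $K$. The argument of [9] needs the algorithm to predict in the first, so it no longer applies.

In this paper we construct an estimator that combines the two eigensystems, and we prove four results.

1. The exact FML holds for every prior matrix. In infinite dimension it holds for penalized regret. The identity prior gives the Laplace and KT theorems of [9] (Theorem 1).
2. The regret against $\{W\preceq K\}$ is at most $\frac12\log\det(I+8TK)$, in any dimension and without knowing $T$ (Theorem 2).
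3. If $K\preceq I$ and $2\le\operatorname{tr}K<\infty$, the matrix minimax regret is at most 84 times the classical one, at every horizon (Theorem 3).
4. For such $K$ in infinite dimension, the ratio of the two tends to one if and only if $\operatorname{tr}\big(TK(I+TK)^{-1}\big)/\log\det(I+TK)$ tends to 0 or to 1 (Theorem 4).

**Paper outline** Section 2 fixes notation and lists the standard inequalities we need. Section 3 presents the estimator and the four theorems, with three lemmas deferred to the appendices. Section 4 discusses the envelope condition, and Section 5 lists what remains open.

## 2 Setup

We work in $\mathbb R^n$, or in real $\ell^2$ when $n=\infty$, and call symmetric operators *matrices*. A density matrix is a positive semidefinite matrix of trace one. In trial $t$ the algorithm chooses a density matrix $W_{t-1}$. Nature then reveals a density matrix $X_t$ of finite rank, for instance a dyad. The loss is
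$$\ell(W_{t-1},X_t)=-\operatorname{tr}(X_t\log W_{t-1})\in[0,\infty],$$
defined through the spectral theorem. In the *classical* game, outcomes have the form $e_ie_i^\top$, and predictions and comparators are diagonal.

Write $S_t=X_1+\dots+X_t$. The algorithm's total loss is $\hat L_T$, and that of a comparator is $L_T(W)=-\operatorname{tr}(S_T\log W)$. The *worst-case regret* against a class is the supremum of $\hat L_T-L_T(W)$ over all data and all $W$ in the class with finite loss. *Penalized regret* is defined in the same way, with a penalty added to $L_T(W)$.

Let $H(\rho)=-\operatorname{tr}(\rho\log\rho)$. We use that the logarithm is operator monotone and operator concave. We also use the Gibbs and Golden-Thompson inequalities
$$H(\rho)+\operatorname{tr}(\rho\log B)\le\log\operatorname{tr}B,\qquad \operatorname{tr}\exp(A+\log B)\le\operatorname{tr}(e^AB).\tag{1}$$
Here $\rho$ is a density matrix of finite rank, $A$ is bounded and $B$ is positive of finite trace. In the second inequality $B$ is injective; see [12, 2] for infinite dimension.

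The digamma function $\psi=(\log\Gamma)'$ satisfies $\psi(x)=\psi(1)+\sum_{j\ge0}\big(\frac1{j+1}-\frac1{j+x}\big)$, so it is operator monotone on $(0,\infty)$. For $r>0$,
$$\psi'(r+\tfrac12)<1/r,\qquad \psi(r+\tfrac12)>\log r.\tag{2}$$
The first bound compares $\sum_j(r+\frac12+j)^{-2}$ with $\int_r^\infty x^{-2}dx$. The second follows by integrating the first from $r$ to $\infty$.

## 3 Free Matrix Lunches in Any Dimension

### 3.1 Laplace and KT with a prior matrix

Fix $\alpha\ge\frac12$ and an injective positive *prior matrix* $M$ of finite trace. Choose coordinates so that $M=\operatorname{diag}(m_1\ge m_2\ge\cdots)$. The *classical $(\alpha,M)$-estimator* is the Bayes predictor for the prior
$$\theta_i=\frac{m_i\xi_i}{\sum_jm_j\xi_j},\qquad \xi_1,\xi_2,\dots\ \text{independent Gamma}(\alpha,1).$$
For $u\ge0$ and positive $S$ of finite rank, put
$$\gamma(s)=\log\frac{\Gamma(s+\alpha)}{\Gamma(\alpha)},\qquad M_u=M(I+uM)^{-1},$$
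$$F_S(u)=\frac{\exp\big(\operatorname{tr}\gamma(S)+\operatorname{tr}(S\log M_u)\big)}{\det(I+uM)^{\alpha}}.$$
Let $P_0=1$, and for $\operatorname{tr}S=t\ge1$ let
$$P_t(S)=\frac1{(t-1)!}\int_0^\infty u^{t-1}F_S(u)\,du.\tag{3}$$
For classical data with counts $\sigma_i$, this is the marginal likelihood $\mathbb E\prod_i\theta_i^{\sigma_i}$. To see this, insert $y^{-t}=\frac1{(t-1)!}\int_0^\infty u^{t-1}e^{-uy}du$ with $y=\sum_jm_j\xi_j$, and integrate out each $\xi_i$. This device is standard for normalized random measures [7].

The *matrix $(\alpha,M)$-estimator* predicts with $W_t=\widetilde W_t/\operatorname{tr}\widetilde W_t$, where
$$\widetilde W_t=\frac1{t!}\int_0^\infty u^tF_{S_t}(u)\,\exp\big(\log(S_t+\alpha I)+\log M_u\big)\,du.\tag{4}$$
If $\operatorname{tr}(S_t\log M)=-\infty$, it predicts arbitrarily. The matrix exponential in (4) is the commutative product of Warmuth and Kuzmin [16].

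On classical data, (4) gives the Bayes predictor. For $n<\infty$ and $M=I$ it gives $W_t=(S_t+\alpha I)/(t+n\alpha)$, which is matrix Laplace for $\alpha=1$ and matrix KT for $\alpha=\frac12$. A change of variable shows that rescaling $M$ changes neither (3) nor (4).

**Theorem 1** (FML for every prior). *Normalize $m_1=1$, and let $Q=M^{-1}-I$ and $R_T=-\log\mathbb E\,\theta_1^T$.*

*(a) Let $n\le\infty$ and $\lambda\ge R_T+\alpha$. With penalty $\lambda\operatorname{tr}(QW)$, the classical and matrix $(\alpha,M)$-estimators both have worst-case penalized regret exactly $R_T$.*

*(b) Let $n<\infty$. Without penalty, both have worst-case regret exactly $-\log\mathbb E\,\theta_n^T$.*

For $M=I$ the penalty vanishes, so either part contains Theorems 1 and 2 of [9]. The proof rests on the following lemma, proved in Appendix A. It says that the classical code length formula bounds the loss on every matrix sequence.

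**Lemma 1.** *The matrix $(\alpha,M)$-estimator is well defined and satisfies $\hat L_T\le-\log P_T(S_T)$, with equality on classical data.*

*Proof of Theorem 1.* Write $S=S_T$ and $\rho=S/T$. By (2), the function $\gamma(s)-s\log s$ is concave. It vanishes at 0, so it is subadditive. Applied to the eigenvalues of $S$, this gives
$$\operatorname{tr}\gamma(S)\ge\gamma(T)-TH(\rho).\tag{5}$$

(a) Let $S^\circ=Te_1e_1^\top$, so that $P_T(S^\circ)=e^{-R_T}$. Let $u$ be random with density proportional to $u^{T-1}F_{S^\circ}(u)$, and put $v=1/(1+u)$ and $\eta=\mathbb Ev$. By (3),
$$e^{R_T-R_{T+1}}=\frac{T+\alpha}T\,\mathbb E\frac u{1+u}=\Big(1+\frac\alpha T\Big)(1-\eta)\le e^{\alpha/T-\eta}.$$
The left side is at least $e^{-R_T/T}$, because $\mathbb E\theta_1^{T+1}\ge(\mathbb E\theta_1^T)^{1+1/T}$. Hence $T\eta\le R_T+\alpha\le\lambda$.

Fix $W$ with finite loss and penalty. For bounded $C\succeq I$, the two inequalities in (1) give
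$$H(\rho)+\operatorname{tr}(\rho\log C)+\operatorname{tr}\big(\rho\log(W+\epsilon M)\big)\le\log\operatorname{tr}\big(C(W+\epsilon M)\big).$$
By monotonicity we may replace $W+\epsilon M$ by $W$ on the left. Let $\epsilon\downarrow0$, and then let $C$ increase to $I+\eta Q$ through truncations. We obtain
$$TH(\rho)+\operatorname{tr}\big(S\log(I+\eta Q)\big)\le L_T(W)+T\log\big(1+\eta\operatorname{tr}(QW)\big)\le L_T(W)+\lambda\operatorname{tr}(QW).\tag{6}$$
In particular $\operatorname{tr}(S\log M)$ is finite.

Now $M_u=v(I+vQ)^{-1}$. The function $v\mapsto\exp(-\operatorname{tr}(S\log(I+vQ)))$ is log-convex, hence convex. So (5) and Jensen's inequality yield
$$\frac{P_T(S)}{P_T(S^\circ)}\ge e^{-TH(\rho)}\,\mathbb E\,e^{-\operatorname{tr}(S\log(I+vQ))}\ge e^{-TH(\rho)-\operatorname{tr}(S\log(I+\eta Q))}.$$
By Lemma 1 and (6), the penalized regret is at most $R_T$. The classical instance $X_1=\dots=X_T=W=e_1e_1^\top$ attains this value.

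(b) We have $M_u\succeq\frac{m_n}{1+um_n}I$. With (5), this gives $P_T(S)\ge e^{-TH(\rho)}P_T(Te_ne_n^\top)$. Since $L_T(W)\ge TH(\rho)$, the regret is at most $-\log\mathbb E\theta_n^T$. The constant sequence $e_ne_n^\top$ attains it. $\square$

The value $R_T$ is controlled by the spectrum of $M$, whatever the dimension. For $\alpha=\frac12$, the event $\xi_1\ge\frac12$ has probability above $\frac14$. On it, $\theta_1^T\ge\exp(-2T\sum_{i\ge2}m_i\xi_i)$. Therefore
$$R_T\le\tfrac12\sum_{i\ge2}\log(1+2Tm_i)+\log4.$$

### 3.2 Envelopes

Let $K=\operatorname{diag}(\kappa_1\ge\kappa_2\ge\cdots)$ be injective and positive with finite trace. We now compete, without penalty, against all density matrices $W\preceq K$. This needs a separate argument, because $\operatorname{tr}(K^{-1}W)$ can be infinite on this class.

**Theorem 2** (Dimension-free regret). *The matrix $(\frac12,K)$-estimator has regret at most*
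$$\tfrac12\log\det(I+8TK)$$
*against $\{W\preceq K\}$, for all $T$. More generally, let $0<c\le e^{\psi(\alpha)}$, $b\ge0$ and $M=(bI+cK^{-1})^{-1}$. For every $0<\nu\le1$, the regret of the matrix $(\alpha,M)$-estimator against this class is at most*
$$\alpha\log\det(I+\nu TM)+b+T\log(1/\nu).\tag{7}$$

*Proof.* Since $e^{\psi(1/2)}=0.140\ldots>\frac18$, the first claim is (7) with $\alpha=\frac12$, $c=\frac18$, $b=0$ and $\nu=1$.

We begin with a scalar inequality. By (2), $\gamma'(r)=\psi(r+\alpha)\ge\log\max(r,c)$. Hence for $\sigma\ge0$,
$$\gamma(\sigma)\ge\int_0^\sigma\log\max(r,c)\,dr=\max_{y\ge0}\{\sigma\log(y+c)-y\}.\tag{8}$$

Let $S=S_T=\sum_i\sigma_is_is_i^\top$ be an eigendecomposition, and let $W\preceq K$ have finite loss. Since $(K+\epsilon I)^{-1}\preceq(W+\epsilon I)^{-1}$, operator monotonicity gives
$$\log\big((T+b)I+c(K+\epsilon I)^{-1}\big)\preceq\log\big((T+b)(W+\epsilon I)+cI\big)-\log(W+\epsilon I).$$
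Take the trace against $S$ and let $\epsilon\downarrow0$. Put $y_i=(T+b)s_i^\top Ws_i$. Scalar Jensen and (8) then give
$$\operatorname{tr}\big(S\log(TI+M^{-1})\big)\le L_T(W)+\sum_i\sigma_i\log(y_i+c)\le L_T(W)+\operatorname{tr}\gamma(S)+T+b.\tag{9}$$

Next, (3) says that $P_T(S)=\mathbb E[e^uF_S(u)]$ for $u\sim\text{Gamma}(T,1)$. The function $e^uF_S(u)$ is log-convex, so $P_T(S)\ge e^TF_S(T)$. We apply this with $\nu M$ in place of $M$, which leaves $P_T$ unchanged:
$$-\log P_T(S)\le\alpha\log\det(I+\nu TM)-T-\operatorname{tr}\gamma(S)+\operatorname{tr}\big(S\log(TI+M^{-1}/\nu)\big).$$
The last term is at most $T\log(1/\nu)$ plus the left side of (9). Lemma 1 completes the proof. $\square$

### 3.3 Minimax regret at every horizon

From now on assume $K\preceq I$ and $2\le\operatorname{tr}K<\infty$. The setting of [9] is $K=I$ with $2\le n<\infty$. Let $V_T^{\rm mat}$ and $V_T^{\rm cl}$ be the minimax regrets of the matrix and classical games with envelope $K$.

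**Theorem 3** (Universal FML). *For all such $K$ and all $T\ge1$,*
$$V_T^{\rm cl}\le V_T^{\rm mat}\le84\,V_T^{\rm cl}.$$

We first recall the classical theory, for any summable envelope $\kappa$ of total mass at least one. Let $\hat p(x)$ be the maximal likelihood of a sequence $x$ in the class. Let $Z_T=\sum_x\hat p(x)$, summed over sequences of length $T$. The minimax regret is $V_T=\log Z_T$ [13]. It is nondecreasing, subadditive and $o(T)$ [5]. Define the Poisson Shtarkov sum
$$\zeta(y)=\sum_{j\ge0}\max_{0\le x\le y}\frac{e^{-x}x^j}{j!}.$$
The next lemma puts the Poisson sampling bounds of [1] in the form we need. Appendix B gives the proof.

**Lemma 2.** *(a) The function $\log\zeta$ is increasing, concave and 1-Lipschitz. Also $\zeta(y)=2-e^{-y}$ for $y\le1$, and for all $y\ge0$,*
$$(1+12y)^{1/12}\le\tfrac16\big(5+\sqrt{1+12y}\big)\le\zeta(y)\le1+y.$$

*(b) $V_T\le\sum_i\log\zeta(T\kappa_i)+\log2$.*

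*(c) Suppose $\sum_{i\in\mathcal I}\kappa_i\le1\le\sum_{i\notin\mathcal I}\kappa_i$, and let $U=\sum_{i\in\mathcal I}\log\zeta(T\kappa_i)$. If $\sum_i\kappa_i=2$, then $U\le\frac52V_T$. If $V_T\le\epsilon^2T/2$ with $0<\epsilon<1$, then $(1-\epsilon)U\le V_T+\log2$.*

*Proof of Theorem 3.* Since $-(\log W)_{ii}\ge-\log W_{ii}$, taking diagonals turns any matrix algorithm into a classical one with no larger loss. This gives the first inequality.

For the second we use (7) with $\alpha=\frac12$ and $c=\frac18$, so that $m_i\le8\min(\kappa_i,1/b)$. Let $d=\sum_i\min(\kappa_i,1/T)$.

*Case $d\ge2$.* Take $b=T$ and $\nu=1/d$. Since $\log\det(I+A)\le\operatorname{tr}A$, we get $V_T^{\rm mat}\le5T+T\log d$.

Given a classical sequence of length $T$, assign weight $\min(\kappa_i,1/T)$ to each symbol $i$ that occurs in it. These weights sum to at most one, so they can be increased to a distribution under the envelope. Summing over sequences gives $Z_T\ge d^T$. Hence $V_T^{\rm mat}\le(1+5/\log2)V_T^{\rm cl}$.

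*Case $d<2$.* Choose $\tau\in(1/T,1]$ so that the numbers $a_i=\min(\kappa_i,\tau)$ sum to 2. Let $G=\sum_i\log(1+12Ta_i)$. By concavity, $G\ge\frac2\tau\log(1+12T\tau)\ge5/\tau$. Taking $b=1/\tau$ and $\nu=1$ gives
$$V_T^{\rm mat}\le G/2+1/\tau\le0.7\,G.$$

Since $\sum_{i\ge2}a_i\ge1\ge a_1$, subadditivity of $\log(1+x)$ shows that the terms $i\ge2$ make up at least half of $G$. As the $a_i$ are nonincreasing, the even terms make up at least a quarter of $G$. For the same reason, the even $a_i$ have total mass at most one.

Apply Lemma 2(a) and (c) to the smaller envelope $a$, with $\mathcal I$ the set of even indices. This gives $V_T^{\rm cl}\ge\frac25\cdot\frac1{12}\cdot\frac G4=G/120$. $\square$

### 3.4 The leading constant

We now ask when the factor in Theorem 3 can be replaced by $1+o(1)$. Fix $K$ with $n=\infty$, and for real $T>0$ define
$$\Lambda(T)=\log\det(I+TK),\qquad N(T)=\sum_i\frac{T\kappa_i}{1+T\kappa_i},\qquad q(T)=\frac{N(T)}{\Lambda(T)}.$$
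Here $N$ is the usual effective dimension, and $q=d\log\Lambda/d\log T$ lies in $(0,1)$. Infinite rank gives $\log T=o(\Lambda)$, and finite trace gives $\Lambda=o(T)$.

**Theorem 4** (First-order FML). *The ratio $V_T^{\rm mat}/V_T^{\rm cl}$ tends to 1 if and only if $q(T)\to0$ or $q(T)\to1$. In the first case both regrets are $(\frac12+o(1))\Lambda(T)$. In the second both are $(1+o(1))\Lambda(T)$.*

We first record the classical asymptotics. Fix $i_0$ with $\sum_{i\le i_0}\kappa_i\ge1\ge\sum_{i>i_0}\kappa_i$. For a subalphabet $\mathcal A\supseteq\{1,\dots,i_0\}$, let $V_T(\mathcal A)$ be the classical minimax regret with the envelope restricted to $\mathcal A$. Then, uniformly in $\mathcal A$,
$$V_T(\mathcal A)=\sum_{i\in\mathcal A}\log\zeta(T\kappa_i)+o(\Lambda).\tag{10}$$
This follows from Lemma 2(b) and (c) with $\mathcal I=\mathcal A\setminus\{1,\dots,i_0\}$. Indeed, $V_T(\mathcal A)\le V_T^{\rm cl}=o(T)$, the sum is at most $\Lambda$, and its first $i_0$ terms are $O(\log T)$.

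The converse part of Theorem 4 uses the following lemma, proved in Appendix C. It shows that Nature gains a fixed amount of extra regret for each eigenvalue of $K$ near $9/(4T)$.

**Lemma 3.** *There is an absolute constant $\delta>0$ such that*
$$V_T^{\rm mat}\ge V_T^{\rm cl}+\delta\,w(T)-o(\Lambda(T)),\qquad\text{where } w(T)=\#\{i:\tfrac94\le T\kappa_i\le\tfrac94+\delta\}.$$

*Proof of Theorem 4.* Suppose $q\to0$. Then $\Lambda(8T)/\Lambda(T)\to1$, so Theorem 2 gives $V_T^{\rm mat}\le(\frac12+o(1))\Lambda$. Also
$$\log\zeta(y)\ge\tfrac12\log(1+y)-\frac{4y}{1+y}.$$
For $y\le1$ the right side is nonpositive, and for $y\ge1$ the bound follows from $\zeta(y)\ge\sqrt{1+y}/6$. By (10), $V_T^{\rm cl}\ge\Lambda/2-4N-o(\Lambda)$, which matches.

Suppose $q\to1$. Then $\Lambda(T/c)/\Lambda(T)\to1/c$ for each fixed $c>0$. By (2), we may use (7) with $\alpha=c+\frac12$, $b=0$ and $\nu=1$. This gives $V_T^{\rm mat}\le(1+\frac1{2c}+o(1))\Lambda$, where $c$ is arbitrarily large. For the lower bound, there is a constant $C$ with
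$$\log(1+y)-\log\zeta(y)\le C\Big(\log(1+y)-\frac y{1+y}\Big).$$
Indeed, the left side and the bracket are both asymptotic to $y^2/2$ at zero. The bracket is positive for $y>0$ and asymptotic to $\log y$ at infinity. By (10), $V_T^{\rm cl}\ge\Lambda-C(\Lambda-N)-o(\Lambda)=(1-o(1))\Lambda$.

Conversely, suppose the ratio tends to one. Since $V_T^{\rm cl}=O(\Lambda)$, Lemma 3 gives $w(T)=o(\Lambda(T))$ along the integers. Put $y_i=T\kappa_i$, and fix a compact interval in $(0,\infty)$. Finitely many dilations $y\mapsto sy$ suffice to send each of its points into the middle third of $[\frac94,\frac94+\delta]$. So for large real $T$, the number of $y_i$ in the interval is at most $\sum_sw(\lfloor sT\rfloor)$. This is $o(\Lambda(T))$, because $\Lambda(sT)\le\max(1,s)\Lambda(T)$.

The function $y^2/(1+y)^2$ is $o(\log(1+y))$ both at zero and at infinity. It follows that $\sum_iy_i^2/(1+y_i)^2=o(\Lambda)$. Differentiating $q$ now gives
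$$\frac{dq}{d\log T}=\frac1\Lambda\Big(N-\sum_i\frac{y_i^2}{(1+y_i)^2}\Big)-q^2=q(1-q)-o(1).$$
If $q$ does not tend to 0, take any $0<\epsilon<\min(\frac12,\limsup q)$. For large $T$, the derivative is at least $\epsilon(1-\epsilon)/2$ whenever $q\in[\epsilon,1-\epsilon]$. Thus $q$ eventually reaches $[1-\epsilon,1)$ and stays there. Hence $q\to1$. $\square$

Three examples show the range of behavior. In the second, $w(T)$ has the same order as $\Lambda(T)$, so Lemma 3 applies directly.

| Spectrum | $V_T^{\rm mat}$ | $V_T^{\rm mat}/V_T^{\rm cl}$ |
|---|---|---|
| $\kappa_i\sim Ae^{-ai}$ | $\sim(\log T)^2/(4a)$ | tends to 1 |
| $\kappa_i\sim Ai^{-a}$, $a>1$ | $\Theta(T^{1/a})$ | bounded, with $\liminf>1$ |
| $\kappa_i\sim A/(i\log^2i)$ | $\sim AT/\log T$ | tends to 1 |

## 4 Motivation and Discussion of the Envelope Condition

**Kernel covariance operators** Let $\phi$ be a feature map of unit norm, and let $\Sigma_\mu=\mathbb E_{x\sim\mu}[\phi(x)\phi(x)^\top]$. If a distribution $p$ has density at most $\beta$ with respect to $\mu$, then $\Sigma_p\preceq\beta\Sigma_\mu$. Work on the closure of the range of $\Sigma_\mu$. By Theorem 2, the $(\frac12,\Sigma_\mu)$-estimator has regret at most $\frac12\log\det(I+8\beta T\Sigma_\mu)$ against every such $\Sigma_p$, on every sequence. The estimator is scale invariant, so this holds for all $\beta$ and $T$ at once.

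**Eigenvectors still have to be learned** An envelope does not reveal the eigenvectors of the comparator. In finite dimension with $\operatorname{tr}K>1$, the class $\{W\preceq K\}$ contains a neighborhood of $K/\operatorname{tr}K$ among the density matrices. It therefore has $n(n+1)/2-1$ free parameters, against $n-1$ for the classical class. Theorem 3 shows that this gap never costs more than a constant factor when $K\preceq I$ and $\operatorname{tr}K\ge2$.

**Why power laws differ** Suppose two directions have been seen twice and once. A third visit to the first direction is partly wasted for Nature if the envelope stops the comparator from raising that eigenvalue far enough. An oblique dyad raises it by a smaller amount, which stays within the envelope. Classical outcomes cannot do this. For a power law, the number of directions where this move pays has the same order as the whole regret.

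## 5 Conclusion

The free matrix lunch for Laplace and KT extends to every prior matrix and, for penalized regret, to infinite dimension. For envelope classes it holds up to a universal factor, and Theorem 4 says exactly when it holds to first order.

We have not optimized the factor 84, although Lemma 3 shows that it cannot be 1. The exact leading constant of the matrix regret for power laws remains open. So does a uniform comparison for envelopes whose trace approaches one, where the class shrinks to a point.

## A Proof of Lemma 1

We may assume $\operatorname{tr}(S_T\log M)$ is finite, since otherwise $P_T(S_T)=0$. Fix $t<T$, and write $S=S_t$ and $X=X_{t+1}$. Let $B_u$ be the integrand of (4), including the factor $1/t!$. We show that
$$P_{t+1}(S+X)\le P_t(S)\,e^{-\ell(W_t,X)}.\tag{11}$$
The lemma then follows by telescoping.

**Step 1: normalization.** We have $F_S'(u)=-F_S(u)\operatorname{tr}((S+\alpha I)M_u)$. By Golden-Thompson,
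$$\operatorname{tr}\widetilde W_t\le\frac1{t!}\int_0^\infty u^t\big(-F_S'(u)\big)\,du=P_t(S).$$
For $t\ge1$ the equality is integration by parts. The boundary term vanishes and the integral is finite, because $uM_u\preceq I$ gives $u^tF_S(u)\le e^{\operatorname{tr}\gamma(S)}(1+um_1)^{-\alpha}$. For $t=0$ the integral equals $F_0(0)=1$. Thus $\widetilde W_t$ has finite positive trace.

**Step 2: the Gamma factor.** This step follows the differentiation argument of [9, Lemma 1], with $\psi$ in place of the logarithm. Work in the finite-dimensional span of the ranges of $S$ and $X$. Since $X\preceq I$ and $\psi$ is operator monotone,
$$\begin{aligned}\operatorname{tr}\gamma(S+X)-\operatorname{tr}\gamma(S)&=\int_0^1\operatorname{tr}\big(X\psi(S+rX+\alpha I)\big)\,dr\\&\le\int_0^1\operatorname{tr}\big(X\psi(S+rI+\alpha I)\big)\,dr=\operatorname{tr}\big(X\log(S+\alpha I)\big).\end{aligned}$$
Let $\Delta(B)=\exp\operatorname{tr}(X\log B)$. For a dyad $X$, this is the normalized determinant of Fujii and Seo [6]. It is homogeneous of degree one, so the last display and (3) give
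$$P_{t+1}(S+X)\le\int_0^\infty\Delta(B_u)\,du.$$

**Step 3: mixing over $u$.** We use the standard argument that a homogeneous log-concave function is superadditive. Let $C=\widetilde W_t+\epsilon I$. The derivative of $B\mapsto\operatorname{tr}(X\log B)$ at $C$ is the positive linear functional
$$D(B)=\int_0^\infty\operatorname{tr}\big(X(C+rI)^{-1}B(C+rI)^{-1}\big)\,dr,\qquad D(C)=1.$$
Operator concavity gives $\log\Delta(B)\le\log\Delta(C)+D(B)-1$. Taking $B=B_u/D(B_u)$ yields $\Delta(B_u)\le\Delta(C)D(B_u)$. Integrate over $u$, use $D(\widetilde W_t)\le1$, and let $\epsilon\downarrow0$:
$$\int_0^\infty\Delta(B_u)\,du\le\Delta(\widetilde W_t)=\operatorname{tr}(\widetilde W_t)\,e^{-\ell(W_t,X)}.$$
The three steps give (11). Each is an equality when $S$ is diagonal and $X=e_ie_i^\top$. $\square$

## B Proof of Lemma 2

(a) Termwise differentiation gives $\zeta'(y)=e^{-y}y^{\lfloor y\rfloor}/\lfloor y\rfloor!$, the largest point probability of a Poisson($y$) variable. This function is continuous, nonincreasing and at most one. Together with $\zeta(0)=1$, this gives all claims except the lower bounds.

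Adding an independent uniform variable on $[0,1]$ to the Poisson variable gives a density bounded by $\zeta'(y)$, with variance $y+\frac1{12}$. A density bounded by $h$ has variance at least $1/(12h^2)$. Hence $\zeta'(y)\ge(1+12y)^{-1/2}$, and integration gives the middle inequality. The first is the weighted arithmetic-geometric mean inequality.

(b) Following [1], draw the sequence length $J$ from Poisson($y$). The Shtarkov sum of this experiment is $\mathbb EZ_J$. Under a distribution $\omega$, the counts are sufficient and are independent Poisson($y\omega_i$) variables. Maximizing each factor separately gives $\mathbb EZ_J\le\prod_i\zeta(y\kappa_i)$. For $y=T$ we have $\Pr(J\ge T)\ge\frac12$, so $Z_T\le2\,\mathbb EZ_J$.

(c) Keeping only the counts in $\mathcal I$ can only decrease the Shtarkov sum. By the hypothesis on $\mathcal I$, every choice of $\omega_i\in[0,\kappa_i]$ for $i\in\mathcal I$ extends to a distribution in the class. Therefore
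$$\prod_{i\in\mathcal I}\zeta(y\kappa_i)\le\mathbb EZ_J.$$
Write $V=V_T$. Monotonicity and subadditivity give $Z_J\le e^{V+JV/T}$.

If $\sum_i\kappa_i=2$, then $Z_T\le2^T$, so $V/T\le\log2$. With $y=T$ we get
$$U\le V+T(e^{V/T}-1)\le(1+1/\log2)V\le\tfrac52V.$$

If $V\le\epsilon^2T/2$, take $y=(1-\epsilon)T$. Since $e^{V/T}\le1/(1-\epsilon)$, treating $J\le T$ and $J>T$ separately gives $Z_J\le e^V\big(1+e^V(1-\epsilon)^{T-J}\big)$. Moreover,
$$\mathbb E(1-\epsilon)^{T-J}=(1-\epsilon)^Te^{\epsilon T}\le e^{-\epsilon^2T/2}.$$
Hence $\mathbb EZ_J\le2e^V$. Concavity gives $\log\zeta((1-\epsilon)T\kappa_i)\ge(1-\epsilon)\log\zeta(T\kappa_i)$, which finishes the proof. $\square$

## C Proof of Lemma 3

We construct a random process in dimension two that beats the classical value by a constant. We then interleave many copies of it with a classical sequence.

**Step 1: a two-dimensional process.** Let $z=\frac94$ and $g(s)=\max_{0\le y\le z}(s\log y-y)$. The maximizer is $y=\min(s,z)$. We claim that there is an absolute constant $\delta>0$ with the following property. For all large $T$, there is a process $Y_1,\dots,Y_T$ whose values are zero or dyads in $\mathbb R^2$, with conditional means $A_t/T$ satisfying $A_t\preceq zI$, such that
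$$\mathbb E\Big[\operatorname{tr}g(\Sigma_T)+\frac1T\sum_{t=1}^T\operatorname{tr}(A_t-A_t\log A_t)\Big]\ge2\log\zeta(z)+4\delta,\tag{12}$$
where $\Sigma_t=Y_1+\dots+Y_t$.

For $r\in[0,1]$ and $s\ge0$, put
$$\varphi_r(s)=\log\sum_{j\ge0}\frac{r^j}{j!}e^{g(s+j)},\qquad h_r(s)=\partial_r\varphi_r(s)=e^{\varphi_r(s+1)-\varphi_r(s)}.$$
Then $\varphi_0=g$ and $\varphi_1(0)=\log\zeta(z)$. Since $g$ is convex, $g(s+1)-g(s)\in[-1,\log z]$, so $1/e\le h_r\le z$. Also $|\partial_rh_r(s)|=h_r(s)\,|h_r(s+1)-h_r(s)|\le z^2$.

Let $r_t=1-t/T$ and $A_t=h_{r_t}(\Sigma_{t-1})$. Diagonalize $\Sigma_{t-1}=\sigma_1s_1s_1^\top+\sigma_2s_2s_2^\top$, using the standard basis when possible. The *basic move* sets $Y_t=s_is_i^\top$ with probability $h_{r_t}(\sigma_i)/T$, and $Y_t=0$ otherwise. Under it,
$$\begin{aligned}\mathbb E[\operatorname{tr}\varphi_{r_t}(\Sigma_t)\mid\text{past}]&=\operatorname{tr}\varphi_{r_t}(\Sigma_{t-1})+\tfrac1T\operatorname{tr}(A_t\log A_t)\\&=\operatorname{tr}\varphi_{r_{t-1}}(\Sigma_{t-1})-\tfrac1T\operatorname{tr}(A_t-A_t\log A_t)+O(T^{-2}),\end{aligned}\tag{13}$$
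with an absolute constant in the error term.

When $(\sigma_1,\sigma_2)=(2,1)$ there is also an *oblique move*. Lower the probabilities of $s_1s_1^\top$ and $s_2s_2^\top$ by $\frac1{16eT}$ and $\frac{15}{16eT}$. Give probability $\frac1{2eT}$ to each of the dyads of
$$x_\pm=\tfrac14s_1\pm\tfrac{\sqrt{15}}4s_2.$$
This leaves the conditional mean unchanged. The matrix $\Sigma_{t-1}+x_\pm x_\pm^\top$ has eigenvalues $\frac94$ and $\frac74$. So the oblique move adds $\beta(r_t)/(eT)$ to (13), where
$$\beta(r)=\big[\varphi_r(\tfrac94)+\varphi_r(\tfrac74)-2\varphi_r(2)\big]-\tfrac1{16}\big[\varphi_r(3)+\varphi_r(1)-2\varphi_r(2)\big].$$
At $r=0$ the first bracket is at least $\frac1{16}g''(2)=\frac1{32}$, because $g''(s)=1/s$ is convex on $(0,z)$. The second bracket equals $\frac34+\log\frac{729}{1024}<\frac12$. Thus $\beta(0)>0$. By continuity, $\beta(r)\ge\beta(0)/2$ on some interval $[0,r_*]$ with $0<r_*<\frac12$.

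Use the oblique move whenever $r_t\le r_*$ and the spectrum is $(2,1)$. Use the basic move otherwise. Consider a trial $t$ with $r_t\le r_*$. The spectrum is $(2,1)$ if the only earlier nonzero outcomes were $e_1e_1^\top,e_1e_1^\top,e_2e_2^\top$, in this order and within the first $\lfloor T/2\rfloor$ trials. That event has probability at least
$$\binom{\lfloor T/2\rfloor}3(eT)^{-3}(1-2z/T)^T,$$
which has a positive limit. There are at least $r_*T$ such trials. Summing (13) over $t$, together with the oblique gains, proves (12).

**Step 2: interleaving.** Split the indices with $T\kappa_i\in[z,z+\delta]$ into $k=\lfloor w(T)/2\rfloor$ pairs, leaving at most one unpaired. Then $k=O(\Lambda)=o(T)$, and for large $T$ all these indices exceed $i_0$. Choose a finite set $\mathcal A\supseteq\{1,\dots,i_0\}$ of unpaired indices, so large that the other unpaired indices contribute at most 1 to $\sum_i\log\zeta(T\kappa_i)$. Below, $\hat p$ and $Z$ refer to the alphabet $\mathcal A$.

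Nature draws a classical sequence of length $T$ over $\mathcal A$ from the distribution $p=\hat p/Z_T$. Independently, it runs a copy of Step 1 on each pair. In each trial it makes the nonzero outcomes of different copies mutually exclusive. This is possible because their total conditional probability is
$$\pi_t=\frac1T\sum_{j=1}^k\operatorname{tr}A_t^{(j)}\le\frac{2zk}T\le\frac12$$
for large $T$. Each copy keeps its own law. If no copy produces a dyad, Nature plays the next unused symbol of the classical sequence.

Let $J$ be the number of trials taken by the copies, and let $x$ be the prefix of length $T-J$ that is used. Note that $\mathbb EJ=\sum_t\mathbb E\pi_t\le2zk$.

*The algorithm's loss.* The conditional mean of $X_t$ is
$$(1-\pi_t)\operatorname{diag}(p_t)\oplus\bigoplus_jA_t^{(j)}/T,$$
where $p_t$ is the conditional law of the next classical symbol. By Gibbs' inequality, the conditional expected loss of any algorithm is at least the entropy of this matrix. Using $-(1-\pi)\log(1-\pi)\ge\pi-\pi^2$ and summing over $t$, we get
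$$\mathbb E\hat L_T\ge\mathbb E\Big[-\log p(x)+J\log T+\frac1T\sum_{j,t}\operatorname{tr}\big(A_t^{(j)}-A_t^{(j)}\log A_t^{(j)}\big)\Big]-\frac{(2zk)^2}T.\tag{14}$$

*The comparator's loss.* Let $\hat\omega$ attain $\hat p(x)$. Let $C_j$ be $\Sigma_T^{(j)}$ with its eigenvalues capped at $z$, and let $y=\sum_j\operatorname{tr}C_j\le2zk$. Then
$$W=(1-y/T)\operatorname{diag}(\hat\omega)\oplus\bigoplus_jC_j/T$$
is a density matrix with $W\preceq K$. Since $y/T\le\frac12$, we have $-T\log(1-y/T)\le y+y^2/T$. Therefore
$$L_T(W)\le-\log\hat p(x)+J\log T-\sum_j\operatorname{tr}g(\Sigma_T^{(j)})+\frac{(2zk)^2}T.\tag{15}$$

*The regret.* Summing over the continuations of $x$ gives $p(x)\le\hat p(x)Z_J/Z_T$. Subtracting (15) from (14) and applying (12), we find
$$V_T^{\rm mat}\ge V_T(\mathcal A)-\mathbb EV_J^{\rm cl}+k\big(2\log\zeta(z)+4\delta\big)-8z^2k^2/T.$$
The last term is $o(\Lambda)$. For each $\epsilon>0$ there is $C_\epsilon$ with $V_j^{\rm cl}\le\epsilon j+C_\epsilon$ for all $j$. Since $\mathbb EJ=O(\Lambda)$, it follows that $\mathbb EV_J^{\rm cl}=o(\Lambda)$ too.

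Finally, $\log\zeta(T\kappa_i)\le\log\zeta(z)+\delta$ for every paired index. Applying (10) to $\mathcal A$ and to the full alphabet gives
$$V_T^{\rm mat}\ge\sum_i\log\zeta(T\kappa_i)+2\delta k-o(\Lambda)=V_T^{\rm cl}+\delta\,w(T)-o(\Lambda).\qquad\square$$
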